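# Conditional Variance Penalties with Few Grouped Observations: Minimax Rates for Domain Shift Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two images of the same object tell a classifier which features may change while the label stays fixed. Heinze-Deml and Meinshausen proved that conditional variance regularization (CoRe) uses such pairs to attain, asymptotically, the best worst-case logistic loss under unbounded style interventions. Their theorem requires at least as many pairs as style features. We remove this requirement and determine the optimal finite-sample rate for every intervention strength $1\le\xi<\infty$.

Suppose that there are $n$ bounded observations containing $c$ pairs, that all objects share one style covariance, and that at most $t_k$ of the style variance lies outside its $k$ leading directions. Then the minimax excess worst-case loss is, up to universal constants,
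$$
\frac1{\sqrt n}+\min\Big\{1,\ \frac{d+\min(\xi,\sqrt c)}{c}\Big\},\qquad d=\min\{k\ge1:\ \xi c\,t_k\le k^2\}.
$$
The number of style features is thus replaced by an effective dimension $d\le\lceil\sqrt{\xi c}\,\rceil$. Whenever the rate is below a fixed constant, it is attained by a convex variant of CoRe that needs no knowledge of the spectrum. We also analyze the original estimator under object-dependent covariances, and we treat noisy pairs.

**Keywords:** Domain shift; Distributional robustness; Grouped observations; Minimax rates; Logistic regression

## 1 Introduction

Lighting, background and image quality can be correlated with the class label during training and behave differently afterwards. Heinze-Deml and Meinshausen (2021), abbreviated HM below, model such changes as interventions on latent *style* features. Their CoRe estimator penalizes variation of the prediction among images of the same object.

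The main theorem of HM concerns logistic regression with $q$ style features acting linearly on the image. Let $L_\xi$ be the worst-case loss under interventions of strength $\xi$. If the number $c$ of grouped observations is at least $q$, then CoRe with an infinite penalty satisfies $L_\infty(\hat\theta)\to\inf_\theta L_\infty(\theta)$ in probability. The reason is that the within-group differences span the style subspace.

This argument gives nothing when $c<q$, a natural situation for high-dimensional features and expensive pairs. It gives no rate. Nor does it show how to approach $\inf_\theta L_\xi(\theta)$ for finite $\xi$, where the best classifier may make some use of style. We address all three questions.

In §2 we fix the model, and in §3 we define the estimators. The results are stated in §4. The sources of our proof techniques are discussed in §5, and the proofs are in the appendix. The paper makes the following contributions.

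(i) **Robustness without spanning.** We give upper and lower bounds for competing with the best invariant classifier, for all $c$ and $q$. At $\xi=\infty$, the condition $c\ge q$ cannot be relaxed by even one pair (Theorem 1).

(ii) **The minimax rate.** Our main result determines the error of competing with the minimizer of $L_\xi$. The bounds match, without logarithmic factors, for all $n$, $c$, $1\le\xi<\infty$ and all bounds on the spectral tails (Theorems 2 and 3).

(iii) **Noisy pairs.** The upper bound extends to noisy differences, with no assumption on rank, eigengap or spanning (Corollary 4).

### 1.1 Motivating examples

Suppose that there are very many style features, and that the variance outside the leading $k$ directions is at most $1/(k+1)$. No moderate number of pairs spans the style subspace. Yet by Theorem 3, as $c\to\infty$, the optimal worst-case loss can be approached uniformly over such models if and only if $\xi=o(c^2)$. With no decay assumption, the condition is $\xi=o(c)$. Neither condition involves $q$.

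Next let $X=Y/2+S/100$ be scalar, with style $S$ of mean zero and variance one, independent of $Y$. The only invariant classifier is $\theta=0$, with loss $\log2\approx0.69$. The classifier $\theta=1$ has loss below $0.59$ even under shifts of ten standard deviations, by (2) below. At finite $\xi$, the minimizer of $L_\xi$ is therefore a more demanding benchmark than the best invariant classifier.

### 1.2 Related work

The division into core and style features follows Gong et al. (2016) and HM. For finite $\xi$, the second theorem of HM is a population expansion of $L_\xi$ for small $\xi$ and small style variance. We assume neither to be small.

The closest later result is that of Bai et al. (2025). They project out a subspace estimated from noisy pairs, and bound the target loss of a classifier fitted with the population source loss. Their Theorem 2 assumes that the clean differences span the unstable subspace, and it compares with the best invariant classifier. Their tightness result concerns that particular estimator in dimension two.

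Yang et al. (2023) quantify the labeled data saved by consistency regularization in terms of the rank of the observed differences. Mahajan et al. (2021) study causal matching, including unobserved matches.

To our knowledge, no earlier work gives the minimax dependence of the worst-case loss on the number of pairs and the intervention strength.

## 2 Setting

### 2.1 Causal model

We use the partially linear model of HM. Let $Y\in\{-1,1\}$ be the label, $\mathrm{ID}$ the identity of the object, and $G=(Y,\mathrm{ID})$. The core features are a function of $G$. The style $S\in\mathbb R^q$ has an invertible conditional covariance $\Sigma_G$, and
$$
X=k_x(X^{\rm core})+WS\in\mathbb R^p .
$$
Put $\Gamma=E\,\mathrm{Cov}(X\mid G)=E[W\Sigma_GW^\top]$ and $\|\theta\|_\Gamma^2=\theta^\top\Gamma\theta$. The eigenvalues of $\Gamma$ are $\gamma_1\ge\gamma_2\ge\cdots$, and their tail sums are $\tau_k=\sum_{j>k}\gamma_j$.

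An *envelope* is a sequence $1=t_0\ge t_1\ge\cdots\ge0$. A model *obeys* it if $\tau_k\le t_k$ for all $k$.

The margin is $M_\theta=Y\theta^\top X$ and the loss is $\phi(M_\theta)$, where $\phi(m)=\log(1+e^{-m})$. All parameters and estimators take values in $\Theta=\{\theta:\|\theta\|\le B\}$. For random variables, $\|\cdot\|_2$ is the $L^2$ norm.

### 2.2 Data

There are $n-c$ independent draws of $G$, where $1\le c\le n/2$. For $c$ of them we observe two conditionally independent images $X_j,X_j'$, and for the others one image. An estimator sees the images, the labels and the pairing. In HM the groups arise from ties in the sample. We fix their sizes instead, and $c$ is still the number of observations minus the number of groups. Set
$$
D_j=\frac{X_j-X_j'}{\sqrt2},\qquad \hat\Gamma=\frac1c\sum_{j=1}^cD_jD_j^\top .
$$
Then $E\hat\Gamma=\Gamma$. The quantity $\|\theta\|^2_{\hat\Gamma}$ is a constant multiple of HM's conditional variance penalty on the logits.

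### 2.3 Domain shift robustness

An intervention replaces $S$ by $S+\Delta$, where $\Delta$ may have any joint law with $(G,S)$. As in HM, $L_\xi(\theta)$ is the supremum of the resulting loss subject to $E[\Delta^\top\Sigma_G^{-1}\Delta]\le\xi$, and $L_\infty=\lim_{\xi\to\infty}L_\xi$.

Let $s_G^2=\theta^\top W\Sigma_GW^\top\theta$. Then
$$
L_\xi(\theta)=\sup_{EU^2\le\xi}E\,\phi(M_\theta-s_GU).\tag{1}
$$
Cauchy–Schwarz gives "$\le$". The choice $\Delta=-YU\Sigma_GW^\top\theta/s_G$, with $\Delta=0$ where $s_G=0$, gives "$\ge$". Since $\phi$ is convex and 1-Lipschitz,
$$
\phi\big(EM_\theta-\sqrt\xi\,Es_G\big)\le L_\xi(\theta)\le L_0(\theta)+\sqrt\xi\,\|\theta\|_\Gamma .\tag{2}
$$
Hence $L_\infty(\theta)=L_0(\theta)$ if $\Gamma\theta=0$, and $L_\infty(\theta)=\infty$ otherwise.

## 3 Conditional variance regularization

### 3.1 CoRe estimator

Write $\hat E$ for an empirical average. With an infinite penalty, the estimator of HM, restricted to $\Theta$, is
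$$
\hat\theta^{\rm core}\in\operatorname{argmin}\{\hat E\phi(M_\theta):\ \theta\in\Theta,\ \|\theta\|_{\hat\Gamma}=0\}.
$$

### 3.2 Calibrated CoRe estimator

For an integrable random variable $M$ and $s\ge0$, define
$$
\psi(M,s)=\sup_{\|T\|_2\le s}E\phi(M-T),
$$
where the supremum runs over all joint laws with the given law of $M$. Put $\Psi(\theta,s)=\psi(M_\theta,s)$, and let $\hat\Psi$ be the same function for the empirical law of $(X,Y)$. If $\Sigma_G$ does not depend on $G$, then (1) reads $L_\xi(\theta)=\Psi(\theta,\sqrt\xi\|\theta\|_\Gamma)$. We therefore define
$$
\hat\theta_\xi\in\operatorname*{argmin}_{\theta\in\Theta}\ \hat\Psi\big(\theta,\sqrt\xi\,\|\theta\|_{\hat\Gamma}\big).\tag{3}
$$
By Lemma 1, the objective is convex and equals
$$
\inf_{\lambda>0}\big\{\hat E\phi_\lambda(M_\theta)+\lambda\xi\|\theta\|_{\hat\Gamma}^2\big\},\qquad \phi_\lambda(m)=\sup_{t}\{\phi(m-t)-\lambda t^2\}.
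$$
So (3) is CoRe with an inflated loss and a penalty weight chosen by the minimization.

## 4 Domain shift robustness with few grouped observations

Throughout, $\delta\in(0,1)$. Constants $C$ depend only on $\delta$ and the constant $K$ below, and constants $C'$ depend only on the product $BR$. Their values may change between occurrences.

### 4.1 Comparison with the best invariant classifier

**Assumption 1.**

- (A1) $E\|X\|^2\le R^2$.
- (A2) $E(\theta^\top D_1)^4\le K\|\theta\|_\Gamma^4$ for all $\theta$, where $K\ge1$.

Gaussian style with a common covariance satisfies (A2) with $K=3$. The assumption also permits discrete style, heavy tails and object-dependent covariances.

**Theorem 1 (Robustness without spanning).**

*(a) Under Assumption 1, let $k=\lfloor\delta^2c/(256K)\rfloor$. With probability at least $1-\delta$, simultaneously for all $\xi\in[0,\infty]$,*
$$
L_\xi(\hat\theta^{\rm core})\le\min_\Theta L_\infty+\frac{CBR}{\sqrt n}+CB\sqrt{\frac{\xi\tau_k}{c}},\tag{4}
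$$
*where $\infty\cdot0=0$. If $c\ge q$ and $S$ has a conditional density given $G$, the last term can be omitted.*

*(b) Let $B=R=1$ and $K=3$. For every envelope $t$, every $1\le\xi<\infty$ and every estimator $\hat\theta$, there is a model satisfying Assumption 1 and obeying $t$ in which, with probability at least $1/3$,*
$$
L_\xi(\hat\theta)\ge\min_\Theta L_\infty+10^{-3}\min\Big\{1,\sqrt{\xi t_{6c}/c}\Big\}.
$$

*(c) Let $B=R=1$, $K=3$ and $c<q$. For every estimator there is a model satisfying Assumption 1, with $q$ Gaussian style features, in which $L_\infty(\hat\theta)\ge\min_\Theta L_\infty+1/10$ almost surely.*

Appendix B contains the proof. Take $\xi=\infty$ and $c\ge q$ in the last sentence of (a), and let $B\to\infty$ with $B=o(\sqrt n)$. This recovers HM's consistency conclusion for the norm-constrained estimator.

The bound (4) has a counterpart for arbitrary nonlinear image models. Let a shift multiply the conditional law of $X$ given $G$ by a density $r$ with $E(r-1)^2\le\xi$. By Cauchy–Schwarz, the loss increases by at most
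$$
\big(\xi\,E\,\mathrm{Var}(\phi(M_\theta)\mid G)\big)^{1/2}\le\sqrt\xi\,\|\theta\|_\Gamma,\qquad \Gamma=E\,\mathrm{Cov}(X\mid G).
$$
The proof of (4) then applies unchanged, with the best $\theta\in\Theta\cap\ker\Gamma$ as the benchmark.

### 4.2 Comparison with the best robust classifier

**Assumption 2.**

- (B1) $\|X\|\le R$ almost surely.
- (B2) $\Sigma_G$ does not depend on $G$.

The conditional mean and the shape of the style distribution may still depend on $G$.

**Theorem 2 (Robustness at every intervention strength).** *Suppose that Assumptions 1 and 2 hold, and let $0<\xi<\infty$. For each integer $k\ge0$ with $C(k+1)\le c$, with probability at least $1-\delta$,*
$$
L_\xi(\hat\theta_\xi)-\min_\Theta L_\xi\le C\left[\frac{BR}{\sqrt n}+\frac{k+1}{c}+B\sqrt{\frac{\xi\tau_k}{c}}+\min\Big\{\frac1{\sqrt c},\frac{C'(1+\xi)}{c}\Big\}\right].\tag{5}
$$

Appendix C contains the proof. The estimator does not depend on $k$, so the best admissible $k$ may be used.

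The leading $k$ style directions cost only $k/c$, although estimating their covariance incurs a relative error of order $\sqrt{k/c}$ even for Gaussian data. The remaining directions enter only through their total variance. The last term comes from estimating a single number, the style variance of the optimal classifier.

### 4.3 Minimax rate

Set $B=R=1$ and $K=12$. Let $\mathcal P(t)$ consist of all models, of any dimensions $p$ and $q$, that satisfy Assumptions 1 and 2 and obey the envelope $t$. Let $\mathfrak r(n,c,\xi,t)$ be the infimum of all $\varepsilon$ for which some estimator satisfies
$$
P\big(L_\xi(\hat\theta)-\min_\Theta L_\xi\le\varepsilon\big)\ge 9/10\quad\text{in every model of }\mathcal P(t).
$$

**Theorem 3 (Minimax rate).** *For every envelope $t$, all $1\le c\le n/2$ and all $1\le\xi<\infty$,*
$$
\mathfrak r(n,c,\xi,t)\asymp\frac1{\sqrt n}+\min\Big\{1,\frac{d+\min(\xi,\sqrt c)}{c}\Big\},\qquad d=\min\{k\ge1:\xi c\,t_k\le k^2\},\tag{6}
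$$
*with universal constants. The rate is attained by $\hat\theta_\xi$ if $C(d+1)\le c$, and by $\theta=0$ otherwise. The second term remains a lower bound when the law of $(X,Y)$ is known.*

Appendix D contains the proof. The last assertion means that no amount of ungrouped data compensates for missing pairs. Three special cases follow.

| Style spectrum | Envelope | Second term of (6), before truncation at 1 |
|---|---|---|
| unrestricted | $t_k=1$ | $\sqrt{\xi/c}$ |
| $q$ features | $t_k=1\{k<q\}$ | $\min\{\sqrt{\xi/c},\ (q+\min(\xi,\sqrt c))/c\}$ |
| polynomial tails | $t_k=(k+1)^{-a}$ | $\big((\xi c)^{1/(2+a)}+\min(\xi,\sqrt c)\big)/c$ |

In the first case, order $\xi/\varepsilon^2$ pairs are necessary and sufficient for a small error $\varepsilon$, however large $q$ is. In the second, the pair term is $q/c+1/\sqrt c$ for large finite $\xi$ and $c\ge q$. It vanishes at $\xi=\infty$ under the density condition of Theorem 1, because then only the kernel of $\Gamma$ matters.

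### 4.4 Noisy pairs

Suppose that the differences are available only as $D_j+\sigma N_j$. Here $\sigma$ is known, and the $N_j$ are independent standard Gaussian vectors, independent of the data. Let $\hat S$ be the empirical second-moment matrix of these noisy differences. Put
$$
e=\sqrt{p/c}+p/c,\qquad \tilde\Gamma=\big(\hat S-\sigma^2(1+C_0e)I\big)_+ ,
$$
where $C_0=C_0(\delta)$ is sufficiently large and $(\cdot)_+$ sets negative eigenvalues to zero.

**Corollary 4 (Noisy pairs).** *If $\tilde\Gamma$ replaces $\hat\Gamma$ in (3), Theorem 2 holds with the additional term*
$$
CB\sqrt\xi\,\Big(\sigma\sqrt{p/c}+\min\big\{\sigma\sqrt e,\ \sigma^2e/\sqrt g\big\}\Big),
$$
*where $g$ is the smallest nonzero eigenvalue of $\hat\Gamma$, and $g=\infty$ if $\hat\Gamma=0$.*

Appendix E contains the proof. At $\xi=1/g$, the second choice in the minimum gives the dependence on $\sigma,g,p,c$ found by Bai et al. (2025, Theorem 2). Here it requires neither spanning nor a choice of rank. The first choice remains informative as $g\to0$. Their shift class differs from ours and their estimator does not need $\sigma$, so neither statement formally contains the other.

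## 5 Further related work

For Gaussian differences, the geometric step behind (4) is the bound on random sections of ellipsoids of Hinrichs et al. (2021). We obtain it under fourth moments by the small-ball method of Mendelson (2015). Splitting a spectrum into a head and a tail is standard for local Rademacher complexities (Bartlett et al., 2005).

Duality and the form of worst-case shifts for a *known* Mahalanobis cost are studied by Blanchet et al. (2022). The conjugacy argument in Lemma 1 follows Zhang et al. (2022). Blanchet et al. (2017) proposed learning the transport cost from data. The information inequality in Appendix D is of the kind used by Russo and Zou (2016).

The main new steps are Lemma 4, its use in controlling an estimated cost, and the models of Appendix D, in which ungrouped data carry no information about the unknown part of $\Gamma$.

## 6 Conclusion

One pair per style feature is needed for protection against unbounded interventions. At finite strength, the relevant number is the effective dimension $d$, and calibrated CoRe uses the pairs at the optimal rate.

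The sharp result covers norm-bounded linear classifiers, a common style covariance, $\xi\ge1$ and a fixed confidence level. We have not determined the rate for competing with $\min L_\xi$ under object-dependent covariances, or the optimal rate for noisy pairs.

# Appendix

## A Auxiliary results

The function $\phi$ is positive, decreasing and 1-Lipschitz. It satisfies $0<\phi''\le1/4$, $\phi(m)\ge-m$, and $|\phi'|\ge1/4$ on $(-\infty,1]$.

We use symmetrization and contraction in the following form (Ledoux and Talagrand, 1991). For an iid sample, a 1-Lipschitz function $\chi$ and independent random signs $\epsilon_i$,
$$
E\sup_f(E-\hat E)\chi(f)\le2E\sup_f\hat E[\epsilon f].\tag{7}
$$

**Lemma 1.**

*(a) $\Psi$ is jointly convex. The map $s\mapsto\psi(M,s)$ is strictly increasing and 1-Lipschitz, with slope at least $1/4$ if $M\le1$. Also $\psi(M,s)\ge\phi(EM-s)$.*

*(b) The map $v\mapsto\psi(M,\sqrt v)$ is concave. For $\lambda>0$,*
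$$
\sup_{v\ge0}\{\psi(M,\sqrt v)-\lambda v\}=E\phi_\lambda(M),
$$
*and $\psi(M,s)=\inf_{\lambda>0}\{\lambda s^2+E\phi_\lambda(M)\}$.*

*(c) If $|M|\le1$, $E[V\mid M]=0$ and $s\le1/2$, then*
$$
\psi(M,s)\le\psi(M+V,s)\le\psi(M,s)+EV^2/4 .
$$
*If in addition $M$ is constant, then $\psi(M,s)=\phi(M-s)$.*

*Proof.* (a) Writing $T=sU$ with $\|U\|_2\le1$ gives convexity and the Lipschitz bound. The choice $U=1$ gives $\psi(M,s)\ge E\phi(M-s)\ge\phi(EM-s)$. It also shows that the slope at zero is at least $E|\phi'(M)|$. By convexity, this bound on the slope holds for all $s$.

(b) Mixing two joint laws gives concavity. The supremum equals $\sup_TE[\phi(M-T)-\lambda T^2]$, which can be maximized pointwise. The last identity is biconjugacy for a continuous, increasing, concave function.

(c) For the first inequality, take $T$ conditionally independent of $V$ given $M$, and apply Jensen's inequality.

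For the second, let $\|T\|_2\le s$, and put $\bar T=E[T\mid M]$, $T'=T-\bar T$ and $r=s-\|\bar T\|_2$. Then $ET'^2\le s^2-\|\bar T\|_2^2\le r$. Taylor's formula gives
$$
E\phi(M+V-T)\le E\phi(M-\bar T)+\tfrac14(EV^2+r)\le E\phi(M-|\bar T|-r)+\tfrac14EV^2 .
$$
The variable $|\bar T|+r$ is a function of $M$ with $L^2$ norm at most $s$. This proves the second inequality and, with $V=0$, the last claim. ∎

**Lemma 2.** *Under (A1), $E\sup_\Theta|\hat E\phi(M_\theta)-L_0(\theta)|\le CBR/\sqrt n$. Under (B1), the variable $\eta=\sup_{\theta\in\Theta,\,s\ge0}|\hat\Psi(\theta,s)-\Psi(\theta,s)|$ satisfies $E\eta\le CBR/\sqrt n$.*

*Proof.* The first images of the $n-c$ groups form an iid sample, and so do the $c$ second images. On an iid sample of size $m$, we have $E\sup_\Theta\hat E[\epsilon M_\theta]\le BR/\sqrt m$. Apply (7) with $\chi=\pm\phi$ to each sample, and use $\sqrt{n-c}+\sqrt c\le\sqrt{2n}$. This proves the first claim.

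Each $\phi_\lambda$ is convex and 1-Lipschitz. On $[-BR,BR]$ it therefore equals a constant plus $\int|m-b|\,d\nu(b)$, for a probability measure $\nu$ on that interval. By Lemma 1(b),
$$
\eta\le\sup_{\theta\in\Theta,\ |b|\le BR}\Big|(\hat E-E)|M_\theta-b|\Big| .
$$
Now repeat the argument with the class of functions $M_\theta-b$. ∎

**Whitened differences.** Suppose $\Gamma\ne0$, and work in its range $\mathcal R$. The vectors $Z_j=\Gamma^{-1/2}D_j$ are isotropic and satisfy $E\langle Z,h\rangle^4\le K\|h\|^4$. Put
$$
w(\theta)=\sqrt\xi\,\Gamma^{1/2}\theta,\qquad\omega=B\sqrt{\xi\tau_k/c},\qquad\kappa=1/(2\sqrt K),
$$
so that $\xi\|\theta\|_{\hat\Gamma}^2=\hat E\langle Z,w(\theta)\rangle^2$.

Let $\mathcal V\subseteq\mathcal R$ be a fixed subspace containing the leading $\min(k,\operatorname{rank}\Gamma)$ eigenvectors, and let $\Pi$ be the projection onto it. The set $H=\mathcal V+(I-\Pi)w(\Theta)$ is convex and contains $\mathcal V+w(\Theta)$. For any vector $\zeta$ and all $h\in H$,
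$$
|\langle\zeta,h\rangle|\le\|\Pi\zeta\|\,\|h\|+B\sqrt\xi\,\|\Gamma^{1/2}(I-\Pi)\zeta\|.\tag{8}
$$
If $\zeta$ is random with $E\zeta\zeta^\top\preceq(a/c)I$, then
$$
E\|\Pi\zeta\|^2\le a\dim\mathcal V/c,\qquad B^2\xi\,E\|\Gamma^{1/2}(I-\Pi)\zeta\|^2\le a\omega^2.\tag{9}
$$

**Lemma 3.** *If $\dim\mathcal V\le\delta^2c/(64K)$, then with probability at least $1-\delta$,*
$$
(\hat E\langle Z,h\rangle^2)^{1/2}\ge\kappa\|h\|-4\omega/\delta\quad\text{for all }h\in H.
$$

*Proof.* Hölder's inequality gives $E|\langle Z,h\rangle|\ge2\kappa\|h\|$. Suppose $\omega>0$ and put $r=4\omega/(\delta\kappa)$. By (7)–(9), with $\zeta=\hat E[\epsilon Z]$,
$$
E\sup_{h\in H,\ \|h\|\le r}(E-\hat E)|\langle Z,h\rangle|\le2r\sqrt{\dim\mathcal V/c}+2\omega\le\delta\kappa r .
$$
By Markov's inequality, with probability at least $1-\delta$, we have $\hat E|\langle Z,h\rangle|\ge\kappa\|h\|$ for all $h\in H$ of norm $r$. Scaling extends this to larger norms, and for smaller norms the claim is trivial. If $\omega=0$, then $H=\mathcal V$ and any $r>0$ works. ∎

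## B Proof of Theorem 1

**First part.** A minimizer of $L_\infty$ lies in $\ker\Gamma$, so it is almost surely feasible for $\hat\theta^{\rm core}$. By Lemma 2, with probability at least $1-\delta/2$,
$$
L_0(\hat\theta^{\rm core})\le\min_\Theta L_\infty+CBR/\sqrt n .
$$
If $\Gamma\neq0$, apply Lemma 3 with $\xi=1$, failure probability $\delta/2$, and $\mathcal V$ the span of the leading eigenvectors. At $h=\Gamma^{1/2}\hat\theta^{\rm core}$ the empirical norm vanishes, so $\|\hat\theta^{\rm core}\|_\Gamma\le CB\sqrt{\tau_k/c}$. Now (2) gives (4) for all $\xi$.

Under the density condition, $q$ style differences span $\mathbb R^q$ almost surely. Then $W^\top\hat\theta^{\rm core}=0$, and the last term is absent.

**A Gaussian family.** For a unit vector $\theta^*\in\mathbb R^{N+1}$, with coordinates numbered from zero, let
$$
YX=me_0+\sigma g,\qquad\mathrm{ID}=\langle\theta^*,g\rangle,
$$
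where $g$ is standard Gaussian and independent of the uniform label $Y$. This model has $N$ Gaussian style features, and $\Gamma=\sigma^2(I-\theta^*\theta^{*\top})$. Moreover
$$
L_\infty(\theta^*)\le\phi(m\theta_0^*)+\sigma^2/8.\tag{10}
$$
The labels and the ungrouped images carry no information about $\theta^*$. Each pair supplies two independent vectors $(g\mp g')/\sqrt2$, with laws $\mathcal N(0,I\mp\theta^*\theta^{*\top})$.

**Second part.** Let $N=6c$. We may assume $t_N>0$, since otherwise the model $X=0$ suffices. Take
$$
\sigma^2=\frac{t_N}{100N},\qquad m=\tfrac14\min(1,\sqrt\xi\,\sigma),\qquad\theta^*=\frac{(1,\beta)}{\sqrt2},
$$
with $\beta$ uniform on the unit sphere of $\mathbb R^N$. These models satisfy Assumption 1 and obey $t$. Since $\sigma\le1/24$ and $\sigma\le4m$, (10) gives $\min_\Theta L_\infty\le\log2-m/8$.

Let $\mathcal E\subset\mathbb R^N$ be the span of the $2c$ observed vectors with coordinate zero deleted, and put $\rho=\operatorname{dist}(\beta,\mathcal E)$. Given $\beta$, the components of these vectors along $\beta$ form a vector $y$ with $E\|y\|^2=2c$. Their remaining components form an independent $(N-1)\times2c$ standard Gaussian matrix $A$. Therefore
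$$
\rho^2=\min_z\{(1-y^\top z)^2+\|Az\|^2\}=\frac1{1+y^\top(A^\top A)^{-1}y}.
$$
The inverse Wishart mean is $E(A^\top A)^{-1}=I/(4c-2)$. So the quadratic form has mean at most one, and $P(\rho\ge1/2)\ge2/3$.

The joint law of $\beta$ and the observed vectors is invariant under the orthogonal group of $\mathbb R^N$. The posterior law of $\beta$ is therefore invariant under reflection in $\mathcal E$. The vector $\theta^*$ and its reflection have inner product $1-\rho^2$, so the sine of their angle is at least $\rho$. The sine of the angle is a metric on lines. Hence, with probability at least $1/3$,
$$
\operatorname{dist}(\hat\theta,\mathbb R\theta^*)\ge\|\hat\theta\|/4 .
$$
On this event, (2) gives $L_\xi(\hat\theta)\ge\phi\big((m-\sqrt\xi\sigma/4)\|\hat\theta\|\big)\ge\log2$. Some fixed $\beta$ satisfies the same probability bound. Finally, $m/8\ge10^{-3}\min\{1,\sqrt{\xi t_N/c}\}$.

**Third part.** Take $N=q$, $m=1/2$ and $\sigma^2=1/(4q)$, with $\theta^*$ uniform on the whole sphere. Given the $c$ differences, $\theta^*$ is uniform on the unit sphere of a subspace of dimension $q+1-c\ge2$. This law has no atoms. The sums have a positive density for every $\theta^*$, so the full posterior has no atoms either.

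Thus, for almost every $\theta^*$, almost surely either $\hat\theta=0$ or $\Gamma\hat\theta\ne0$. In both cases $L_\infty(\hat\theta)\ge\log2$. Choose such a $\theta^*$ with $\theta_0^*\ge1/\sqrt2$. Then (10) gives $L_\infty(\theta^*)<0.55<\log2-1/10$. ∎

## C Proof of Theorem 2

If $\Gamma=0$, the result follows from Lemma 2, so assume $\Gamma\ne0$. Let $\theta^*$ minimize $L_\xi$ over $\Theta$. Write $L^*=L_\xi(\theta^*)$, $M^*=M_{\theta^*}$ and $s^*=\|w(\theta^*)\|$. From $\phi(EM^*-s^*)\le L^*\le\log2$ we obtain $s^*\le BR$.

The next lemma shows that shifts in one style direction already force the loss $L^*$ on every classifier. It also bounds the effect of misjudging the variance in that direction by a factor $x$.

**Lemma 4.** *There is a unit vector $u\in\mathcal R$ with $w(\theta^*)=s^*u$ such that the following holds. For every $\theta\in\Theta$, with $\alpha=\langle u,w(\theta)\rangle$, and every $x$ with $|x-1|\le1/4$,*
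$$
\Psi(\theta,|\alpha|)\ge L^*,\tag{11}
$$
$$
2\Psi(\theta^*,\sqrt x\,s^*)-\Psi(\theta,\sqrt{2x-1}\,|\alpha|)\le L^*+\min\{2|x-1|,\ C'(1+\xi)(x-1)^2\}.\tag{12}
$$

*Proof.* **A least favorable shift.** Consider the laws of $(X,Y,\Delta)$ with the given $(X,Y)$-marginal, $\Delta\in\mathcal R$ and $E\|\Delta\|^2\le1$. They form a convex, weakly compact set. The payoff $E\phi(M_\theta-\langle w(\theta),\Delta\rangle)$ is convex and continuous in $\theta$. It is affine in the law, and weakly continuous by uniform integrability. Its maximum over laws is $L_\xi(\theta)$.

For a separately continuous convex–concave function on compact convex sets, minimum and maximum may be interchanged (Sion, 1958). So there is a law under which the payoff is at least $L^*$ for all $\theta$, with equality at $\theta^*$.

We now reduce this shift to the form $Uu$, with a scalar $U$. Write $a=-\phi'(M^*-s^*U)$ and $\bar a=E[aU]$. We will arrange that $\|U\|_2\le1$, that $0\le U\le1+e^{BR}$, and that
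$$
E\phi(M_\theta-\alpha U)\ge L^*\ \text{ for all }\theta\in\Theta,\text{ with equality at }\theta^*,\tag{13}
$$
$$
\Psi(\theta^*,\sqrt x\,s^*)\le L^*+\bar as^*(x-1)/2.\tag{14}
$$

*Case $s^*>0$.* Put $u=w(\theta^*)/s^*$ and $U=\langle u,\Delta\rangle$. Since $L^*\le\Psi(\theta^*,s^*\|U\|_2)$, strict monotonicity forces $\|U\|_2=1$. Hence $\Delta=Uu$, which gives (13).

Let $\lambda>0$ be a supergradient of $v\mapsto\Psi(\theta^*,\sqrt v)$ at $s^{*2}$. By Lemma 1(b), $T=s^*U$ satisfies $E[\phi(M^*-T)-\lambda T^2]=E\phi_\lambda(M^*)$. So $T$ almost surely maximizes $t\mapsto\phi(M^*-t)-\lambda t^2$. Stationarity gives $a=2\lambda s^*U$. Thus $\bar a=2\lambda s^*$, and (14) is the supergradient inequality. Also $U=a/\|a\|_2>0$. Since $M^*-T\le BR$, we have $1/(1+e^{BR})\le a\le1$, which bounds $U$.

We record that these maximizers are nonincreasing in the margin. If $t_1,t_2$ are maximizers at $m_1<m_2$, then
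$$
\phi(m_1-t_1)+\phi(m_2-t_2)\ge\phi(m_1-t_2)+\phi(m_2-t_1),
$$
and strict convexity excludes $t_1<t_2$.

*Case $s^*=0$.* Here $a=-\phi'(M^*)$. Write $E[a\Delta]=bu$ with $b\ge0$ and $u\in\mathcal R$ a unit vector. Set $U=ba/Ea^2$. The bounds on $U$ follow from $b\le\|a\|_2$. Replacing $\Delta$ by $Uu$ changes neither the value nor the gradient of the convex payoff at $\theta^*$. Hence (13) holds, and (14) is trivial.

**First-order bounds.** Inequality (11) follows from (13). Concavity and nonnegativity of $v\mapsto\Psi(\theta,\sqrt v)$ give
$$
\Psi(\theta^*,\sqrt x\,s^*)\le\max(1,x)L^*,\qquad\Psi(\theta,\sqrt{2x-1}\,|\alpha|)\ge\min(1,2x-1)L^* .
$$
Since $L^*\le1$, this proves the first bound in (12).

**Second-order bound.** Put $\varrho=\sqrt{2x-1}\in[1/2,3/2]$. We claim that
$$
\Psi(\theta,\varrho|\alpha|)\ge L^*+\bar as^*(\varrho-1)-C'(1+\xi)(\varrho-1)^2.\tag{15}
$$
If $|\alpha|>4BR+2$, the left side is at least $|\alpha|/2-BR>BR+1$, and (15) holds because $0\le\bar a\le1$. So suppose $|\alpha|\le4BR+2$, and define
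$$
\beta=\varrho\alpha-s^*,\qquad\Lambda=M_\theta-M^*-\beta U .
$$
Both $M^*-s^*U$ and $M_\theta-\varrho\alpha U$ are bounded in terms of $BR$, and their difference is $\Lambda$. Taylor's formula gives
$$
\Psi(\theta,\varrho|\alpha|)\ge E\phi(M_\theta-\varrho\alpha U)\ge L^*-E[a\Lambda]+\|\Lambda\|_2^2/C'.\tag{16}
$$
The first-order condition for (13) is $-E[a(M_\theta-M^*-(\alpha-s^*)U)]\ge0$. Using $\alpha=s^*+\beta-(\varrho-1)\alpha$, we obtain
$$
-E[a\Lambda]\ge(\varrho-1)\alpha\bar a\ge\bar as^*(\varrho-1)-|\varrho-1||\beta|-(\varrho-1)^2|\alpha|.\tag{17}
$$

To control $\beta$, we use the style variation in the training distribution. Take $U$ conditionally independent of $G$ given $(X,Y)$, and let
$$
z=Y\big\langle u,\Gamma^{-1/2}(X-E[X\mid G])\big\rangle .
$$
Then $E[z\mid G]=0$, $Ez^2=1$, $E[M_\theta z]=\alpha/\sqrt\xi$, and $M^*=E[M^*\mid G]+s^*z/\sqrt\xi$.

We have $E[Uz]\le0$. Indeed, if $s^*>0$, two copies that are independent given $G$ satisfy $(U-U')(z-z')\le0$, by the monotonicity recorded above. If $s^*=0$, then $U$ is a function of $G$. Consequently
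$$
E[\Lambda z]=\beta\big(\xi^{-1/2}+|E[Uz]|\big)-(\varrho-1)\alpha\,\xi^{-1/2},
$$
and so $|\beta|\le\sqrt\xi\,\|\Lambda\|_2+|\varrho-1||\alpha|$. Insert this into (16) and (17), and minimize over $\|\Lambda\|_2$. This proves (15).

Finally, $x-1=(\varrho-1)+(\varrho-1)^2/2$ and $|\varrho-1|\le2|x-1|$. Hence (14) and (15) give the second bound in (12). ∎

**The empirical penalty.** Let $\mathcal V$ be spanned by $u$ and the leading $\min(k,\operatorname{rank}\Gamma)$ eigenvectors. Put
$$
r=\frac{k+1}c,\qquad\zeta=\hat E[\langle Z,u\rangle Z]-u,\qquad x=\hat E\langle Z,u\rangle^2=1+\langle\zeta,u\rangle .
$$
By (A2), $E\zeta\zeta^\top\preceq(K/c)I$. Apply (8), (9), Lemmas 2 and 3, and Markov's inequality. If the constant in the condition $C(k+1)\le c$ is large enough, then with probability at least $1-\delta$,
$$
\eta\le CBR/\sqrt n,\qquad|x-1|\le C/\sqrt c\le1/4,
$$
and for all $h\in H$,
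$$
|\langle\zeta,h\rangle|\le C(\sqrt r\,\|h\|+\omega),\qquad\hat E\langle Z,h\rangle^2\ge\kappa^2\|h\|^2/2-C\omega^2 .
$$
We work on this event.

Write $w(\hat\theta_\xi)=\alpha u+h$ with $h\perp u$. Then $h\in H$. For $\hat s=\sqrt\xi\,\|\hat\theta_\xi\|_{\hat\Gamma}$, Young's inequality gives
$$
\hat s^2=x\alpha^2+2\alpha\langle\zeta,h\rangle+\hat E\langle Z,h\rangle^2\ge(x-Cr)\alpha^2+\tfrac14\kappa^2\|h\|^2-C\omega|\alpha|-C\omega^2 .
$$
Set $\vartheta=\kappa^2/8$ and $v=\alpha^2+\vartheta\|h\|^2$. For some $\varepsilon=Cr\le1/2$, it follows that $\hat s^2\ge(1-\varepsilon)xv-C\omega\sqrt v-C\omega^2$. Solving this quadratic inequality in $\sqrt v$ yields
$$
\sqrt{(1-\varepsilon)xv}\le\hat s+C\omega.\tag{18}
$$

**From the penalty to the loss.** The function $F(y)=\Psi(\hat\theta_\xi,\sqrt y)$ is nonnegative, increasing and concave. Since $w(\theta^*)=s^*u$, we have $\sqrt\xi\|\theta^*\|_{\hat\Gamma}=\sqrt x\,s^*$. By (18) and the definition of $\hat\theta_\xi$,
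$$
(1-\varepsilon)F(xv)\le F((1-\varepsilon)xv)\le\Psi(\hat\theta_\xi,\hat s)+C\omega\le\Psi(\theta^*,\sqrt x\,s^*)+2\eta+C\omega.\tag{19}
$$
As $\Psi(\theta^*,\sqrt x\,s^*)\le\frac54\log2<1$, this gives
$$
F(xv)\le\Psi(\theta^*,\sqrt x\,s^*)+C(r+\eta+\omega).
$$
The point $xv$ is the midpoint of $v$ and $(2x-1)v$, and $v\ge\alpha^2$. Concavity, monotonicity and (12) give
$$
F(v)\le2F(xv)-F\big((2x-1)\alpha^2\big)\le L^*+C\Big(r+\eta+\omega+\min\Big\{\frac1{\sqrt c},\frac{C'(1+\xi)}c\Big\}\Big).
$$
On the other hand, $v=(1-\vartheta)\alpha^2+\vartheta\|w(\hat\theta_\xi)\|^2$. Concavity and (11) give
$$
F(v)\ge(1-\vartheta)L^*+\vartheta L_\xi(\hat\theta_\xi).
$$
Since $\vartheta=1/(32K)$, the last two displays prove (5). ∎

## D Proof of Theorem 3

**Upper bound.** If $C(d+1)\le c$, apply Theorem 2 with $k=d$ and $\delta=1/10$, noting that $\sqrt{\xi\tau_d/c}\le d/c$. Otherwise the right side of (6) is bounded below by a constant, and $\theta=0$ has excess loss at most $\log2$.

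We now prove three lower bounds. Each holds with probability greater than $1/10$ in some model of $\mathcal P(t)$.

**First part: the term $1/\sqrt n$.** Let $p=4n$ and $W=0$. Take $\mathrm{ID}$ uniform on $\{1,\dots,p\}$, $X=e_{\mathrm{ID}}$ and $Y=v_{\mathrm{ID}}$, where $v$ is a uniformly random sign vector. The parameter $v/\sqrt p$ has loss $\phi(1/(2\sqrt n))$. Every $\theta$ has loss at least $\phi(\langle v,\theta\rangle/p)$.

The observed coordinates contribute at most $\sqrt n$ to $\langle v,\hat\theta\rangle$. The contribution of the others is symmetric given the data. With probability at least $1/2$, the excess loss is therefore at least
$$
\phi\Big(\frac1{4\sqrt n}\Big)-\phi\Big(\frac1{2\sqrt n}\Big)\ge\frac1{16\sqrt n}.
$$

**Models with a common law of $(X,Y)$.** Let $Z=(Z_0,\dots,Z_N)$ be uniform on $[-\sqrt3,\sqrt3]^{N+1}$, and let $f$ be an odd function with $|f|\le1/2$. Let $\mathrm{ID}\in\{-1,1\}$ satisfy
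$$
P(\mathrm{ID}=i\mid Z)=\frac{1+if(Z)}2 .
$$
Let $Y$ be an independent uniform sign, and set
$$
YX=me_0+WZ,\qquad W=\operatorname{diag}(\sigma_0,\sigma,\dots,\sigma).
$$
This is a model with style $S=YZ$. The law of $(X,Y)$ does not depend on $f$.

Given $\mathrm{ID}=i$, the density of $Z$ relative to the uniform law is $1+if$. Since $f$ is odd,
$$
\Sigma_G=I-bb^\top,\qquad b=E[f(Z)Z],\qquad\|b\|^2\le Ef^2\le1/4 .
$$
So (B2) holds. For independent uniform $Z,Z'$, the fourth moment of $\langle y,Z-Z'\rangle/\sqrt2$ is at most $3\|y\|^4$. Hence (A2) holds with $K=3(3/2)^2/(3/4)^2=12$.

Revealing the identifiers of the pairs can only increase the Kullback–Leibler divergence between the data laws for $f$ and $f'$. Bounding it by the $\chi^2$ divergence for each of the $2c$ paired images gives
$$
\mathrm{KL}(P_f\,\|\,P_{f'})\le4c\,E(f-f')^2.\tag{20}
$$
Below we write $\bar s=\sqrt\xi\,\sigma_0$.

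**Second part: the term $\min(\xi,\sqrt c)/c$.** Take $N=0$ and
$$
a=\frac1{8\sqrt c},\qquad f_\pm(z)=b_\pm z,\qquad b_-=\tfrac14,\qquad b_+=\tfrac14-a,\qquad\bar s=\min\Big(\frac14,\frac{\xi a}{44}\Big).
$$
Put $s_\pm=\bar s(1-b_\pm^2)^{1/2}$, $m=(s_++s_-)/2$ and $\epsilon=(s_+-s_-)/2$. Both models belong to $\mathcal P(t)$. We have $\epsilon\ge3\bar sa/32\ge\bar sa/11$, and hence $\sigma_0^2/4=\bar s^2/(4\xi)\le\epsilon/16$.

Under $f_+$, any $\theta\ge1/2$ has loss at least $\phi(-\epsilon/2)\ge\phi(0)+\epsilon/4$.

Under $f_-$, any $\theta<1/2$ has loss at least $\phi(\epsilon/2)$. By Lemma 1(c), $\theta=1$ has loss at most $\phi(\epsilon)+\epsilon/16$. So the excess loss of any $\theta<1/2$ is at least $\epsilon/16$.

By (20), the divergence between the two data laws is at most $1/16$. By Pinsker's inequality, their total variation distance is below $1/5$. In one of the models, the excess loss is therefore at least $\epsilon/16\gtrsim\min(c^{-1/2},\xi/c)$ with probability at least $2/5$.

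**Third part: the term $\min(1,d/c)$.** Let $N=\min(d-1,c)$. If $N<10^6$, then $\min(1,d/c)\lesssim1/c$, and the second part suffices. So assume $N\ge10^6$. By the definition of $d$, we have $\xi c\,t_N>N^2$.

For $v\in\{-1,1\}^N$, put
$$
f_v(z)=\tfrac12\sin\Big(z_0+a\sum_{j=1}^Nv_jz_j\Big),\qquad a=\frac{10^{-3}}{\sqrt c}.
$$
Let $\chi(y)=E\cos(yZ_0)$ and $\varsigma(y)=E[Z_0\sin(yZ_0)]$. By independence and symmetry, $b=(b_0,b_1v)$, where
$$
b_0=\tfrac12\varsigma(1)\chi(a)^N,\qquad b_1=\tfrac12\chi(1)\varsigma(a)\chi(a)^{N-1}.
$$
On $[0,1]$ we have $\chi(y)\ge1-y^2/2$ and $0.7y\le\varsigma(y)\le y$. Thus $1/6\le b_0\le1/2$ and $a/12\le b_1\le a/2$. Set
$$
\beta=b_1\sqrt N,\qquad\mu=\beta/150,\qquad\sigma=\mu/\sqrt\xi,\qquad\bar s=1/25,\qquad s_0=\bar s\sqrt{1-b_0^2}.
$$
For $1\le k\le N$,
$$
\tau_k\le N\sigma^2\le\frac{N^2}{100\,c\,\xi}\le\frac{t_N}{100},
$$
and $\tau_k=0$ for $k>N$. For $0\le m\le1/2$ we also have $\|X\|\le1$. So all these models belong to $\mathcal P(t)$.

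Write $L^v$ for $L_\xi$ in model $v$. For $\theta=(\theta_0,h)$, let $y=(\bar s\theta_0,\mu h)$. Then
$$
s_v(\theta)^2:=\xi\|\theta\|_\Gamma^2=\|y\|^2-\langle b,y\rangle^2,\qquad s_v(\theta)\le1/25.\tag{21}
$$

*Choice of $m$.* The convex function $\ell_m(\theta_0)=L^v(\theta_0,0)$ does not depend on $v$, and is jointly continuous in $(m,\theta_0)$. For $m=0$, it is minimized at zero. For $m=1/2$ and $\theta_0\le1/2$,
$$
\ell_m(\theta_0)\ge\phi(1/4)>0.57>\phi(1/2)+2/25\ge\ell_m(1).
$$
Consider the values $m\in[0,1/2]$ for which some minimizer is at most $1/2$, and those for which some minimizer is at least $1/2$. These two sets are closed and nonempty, and they cover the interval. Hence they intersect. Fix $m$ in the intersection. By convexity, $1/2$ minimizes $\ell_m$. Call the minimum $L^\circ$.

*Knowing $v$ helps.* Let $\theta^v=(1/2,\ v/(2\sqrt N))\in\Theta$. By (21),
$$
s_v(\theta^v)^2\le\frac{s_0^2}4+\frac{\mu^2}4-\frac{\bar sb_0\mu\beta}2\le\frac{s_0^2}4-\frac{\mu\beta}{600}.
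$$
Thus $s_v(\theta^v)\le s_0/2-\mu\beta/24$. The last $N$ coordinates add to the margin an independent centered term of variance $\sigma^2/4\le\mu^2/4$. Lemma 1(a) and (c) give
$$
L^v(\theta^v)\le L^\circ-\frac{\mu\beta}{96}+\frac{\mu^2}{16}=L^\circ-\frac{\mu\beta}{100}.\tag{22}
$$

*Any gain requires correlation with $v$.* Apply Cauchy–Schwarz to $y$ and $e_0$ in the inner product defined by $I-bb^\top$. Since $b_0\le\sqrt{1-b_0^2}$, this gives
$$
s_v(\theta)\ge s_0|\theta_0|-\mu b_1|\langle v,h\rangle| .
$$
By Lemma 1(a) and (c),
$$
L^v(\theta)\ge L^\circ-\mu\beta\,\frac{|\langle v,h\rangle|}{\sqrt N}.\tag{23}
$$

*The data reveal little about $v$.* Draw $v$ uniformly, and write $\hat\theta=(\hat\theta_0,\hat h)$ and $J=|\langle v,\hat h\rangle|/\sqrt N$. Use (20) with $f'=\frac12\sin z_0$. It shows that the mutual information between $v$ and the data is at most $ca^2N=10^{-6}N$.

If $v$ were independent of the data, we would have $Ee^{\lambda J}\le2e^{\lambda^2/(2N)}$ for $\lambda>0$. The inequality $E_PF\le\mathrm{KL}(P\|Q)+\log E_Qe^F$, applied to $F=\lambda J$ and optimized over $\lambda$, gives
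$$
EJ\le\sqrt{2(10^{-6}N+\log2)/N}\le1/500 .
$$
Hence $J\le1/200$ with probability at least $3/5$. On this event, (22) and (23) show that the excess loss is at least
$$
\mu\beta/200\gtrsim N/c\gtrsim\min(1,d/c).
$$
Some fixed $v$ satisfies the same probability bound.

The largest of the three lower bounds is at least a constant multiple of (6). Within each of the last two families the law of $(X,Y)$ is fixed, which proves the final assertion. ∎

## E Proof of Corollary 4

Let $\mathbf D$ and $\mathbf N$ have rows $D_j^\top/\sqrt c$ and $N_j^\top/\sqrt c$. Let $P$ be the projection onto the column space of $\mathbf D$, which has dimension $r\le p$. With $A=\mathbf D+\sigma P\mathbf N$,
$$
\hat S=A^\top A+\sigma^2\mathbf N^\top(I-P)\mathbf N .
$$
An $m\times p$ standard Gaussian matrix maps all unit vectors to vectors of length between $\sqrt m-\sqrt p-t$ and $\sqrt m+\sqrt p+t$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to $\mathbf N$ and, conditionally on $\mathbf D$, to $P\mathbf N$. For $C_0$ large, with probability at least $1-\delta/2$,
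$$
\|A-\mathbf D\|\le\sigma\sqrt{C_0p/c},\qquad\|\hat S-A^\top A-\sigma^2I\|\le\varepsilon:=C_0\sigma^2e .
$$
Then $-2\varepsilon I\preceq\hat S-(\sigma^2+\varepsilon)I-A^\top A\preceq0$. It follows that $\operatorname{rank}\tilde\Gamma\le r$ and $\|\tilde\Gamma-A^\top A\|\le2\varepsilon$. In particular,
$$
\big|\|\theta\|_{\tilde\Gamma}-\|A\theta\|\big|\le\sqrt{2\varepsilon}\,\|\theta\|.
$$

We show that the left side is also at most $7\varepsilon\|\theta\|/\sqrt g$. This is immediate if $g\le16\varepsilon$ or $r=0$. Otherwise $\|A-\mathbf D\|\le\sqrt g/4$, so $A$ has exactly $r$ nonzero singular values, all at least $3\sqrt g/4$. Let $\mathcal E$ be its row space. For $\theta\in\mathcal E$,
$$
\big|\|\theta\|_{\tilde\Gamma}-\|A\theta\|\big|\le3\varepsilon\|\theta\|/\sqrt g,\qquad\|\theta\|_{\tilde\Gamma}\ge\sqrt g\,\|\theta\|/2 .
$$
By the rank bound, $\tilde\Gamma^{1/2}$ maps $\mathcal E$ onto the range of $\tilde\Gamma$. For $\theta\perp\mathcal E$, choose $\theta'\in\mathcal E$ with $\tilde\Gamma^{1/2}\theta'=\tilde\Gamma^{1/2}\theta$. Then
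$$
\|\theta\|_{\tilde\Gamma}^2=\theta'^\top(\tilde\Gamma-A^\top A)\theta\le4\varepsilon\|\theta\|\,\|\theta\|_{\tilde\Gamma}/\sqrt g .
$$
Splitting a general $\theta$ into its two components proves the claim.

We have shown that
$$
\sup_{\theta\in\Theta}\big|\|\theta\|_{\tilde\Gamma}-\|\theta\|_{\hat\Gamma}\big|\le\nu:=CB\Big(\sigma\sqrt{p/c}+\min\{\sigma\sqrt e,\ \sigma^2e/\sqrt g\}\Big).
$$
Since $\hat\Psi$ is 1-Lipschitz in its second argument, the new estimator minimizes (3) up to an error $2\sqrt\xi\,\nu$. The proof of Theorem 2 uses minimality only in the comparison with $\theta^*$, where this error is added to $2\eta$. Applying that proof with failure probability $\delta/2$ gives the corollary. ∎
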